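# A series test for the attainable rates of convergence in monotone response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast one fixed regression function can be estimated when it is monotone but not assumed smooth. Given a $d$-dimensional covariate, the response follows a one-parameter exponential family whose natural parameter is nondecreasing in each coordinate and lies in a known compact interval. The unknown covariate distribution is arbitrary if $d=1$, and has a bounded copula density if $d\ge2$. Put $(\alpha,q)=(2/3,3)$ for $d=1$ and $(\alpha,q)=(1/d,\,2d/(d-1))$ for $d\ge2$. We construct a monotone, rank-based estimator whose integrated squared risks satisfy $\sum_n n^{-1}(n^\alpha R_n)^q\le C$ uniformly over these models. In particular, it beats the minimax rate $n^{-\alpha}$ at every fixed function. Conversely, let a nonincreasing sequence $r_n$ make the same series converge. Then, with uniform covariates, every sequence of estimators has $R_n/r_n\to\infty$ at some monotone function. The estimator searches over finite nets and is not computationally efficient.

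*Key words:* monotone response models, individual rate of convergence, quantile transformation, quantitative differentiation

## 1 Introduction

An order restriction is often the only thing known about a regression function. Response grows with dose, and prevalence with age, but there is seldom a reason for either curve to have two derivatives. It is therefore useful to know what accuracy the restriction provides by itself.

The classical answer is the cube-root rate. It was found by Prakasa Rao (1969) for the density estimator of Grenander (1956), and by Brunk (1970) for isotonic regression. The minimax squared risk over bounded monotone functions of one variable has order $n^{-2/3}$ (see Zhang (2002) and Chatterjee et al (2015)). With $d\ge2$ covariates it has order $n^{-1/d}$ up to logarithmic factors (Han et al (2019), Deng & Zhang (2020)). The least favorable function in these results changes with $n$. In an experiment, the function stays fixed while the sample grows.

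We study this second situation in *monotone response models*. The observations are independent copies $(Z_i,X_i)$ of $(Z,X)$, with $Z\in\mathbb R^d$. Given $Z=z$, the response has density $p(\cdot,\psi(z))$, where
$$p(x,\theta)=\exp\{\theta T(x)-B(\theta)\}h(x),\qquad B''>0,$$
and $\psi$ is measurable and nondecreasing in each coordinate. The target is $m(z)=E[T(X)\mid Z=z]=B'(\psi(z))$. The risk of an estimator $\hat m_n$ is
$$R_n=E\int(\hat m_n-m)^2\,dP_Z .$$
We require $\psi$ to lie in a known compact interval. This covers the following examples.

(a) **Gaussian regression**, with known variance and a bounded monotone mean.

(b) **Binary regression**, including current status data, with success probabilities bounded away from 0 and 1.

(c) **Poisson regression**, with a monotone mean bounded away from 0 and infinity.

For one covariate, Pal & Banerjee (2008) obtain a rate faster than the cube root by fitting a monotone smoothing spline to the ranks of the covariate. They assume that $\psi$ and the covariate distribution function $F$ are twice continuously differentiable. The gains in Mammen (1991), Durot & Lopuhaä (2014) and Banerjee et al (2019) also rest on smoothness. For monotone densities, Kosorok (2008) asks whether the assumptions can be weakened so far that kernel smoothing no longer wins.

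The use of ranks suggests that smoothness need not be assumed. On the rank scale the target is $m\circ F^{-1}$. This function is monotone, and hence differentiable almost everywhere, for every $m$ and $F$. The question is how much this automatic regularity is worth.

Our answer is a series test. Define
$$(\alpha,q)=\begin{cases}(2/3,\ 3),&d=1,\\ (1/d,\ 2d/(d-1)),&d\ge2,\end{cases}\qquad\qquad \Sigma(r)=\sum_{n\ge1}\frac{(n^\alpha r_n)^q}{n}.\tag{1}$$
We construct one estimator whose risks have $\Sigma(R)\le C$ in every model. The covariate distribution is arbitrary when $d=1$, and must have a bounded copula density when $d\ge2$. Conversely, every nonincreasing sequence with $\Sigma(r)<\infty$ is a lower bound for any given estimator, at a single function and for all large $n$. Among powers of the logarithm, the dividing rates are as follows.

| Covariates | Series | Dividing rate |
|---|---|---|
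| $d=1$ | $\sum n\,r_n^3$ | $n^{-2/3}(\log n)^{-1/3}$ |
| $d=2$ | $\sum n\,r_n^4$ | $n^{-1/2}(\log n)^{-1/4}$ |
| $d\ge3$ | $\sum n^{2/(d-1)-1}r_n^{2d/(d-1)}$ | $n^{-1/d}(\log n)^{-(d-1)/(2d)}$ |

Two earlier results are closest to ours. Brown et al (1997) show that, in smoothness classes, an estimator can be superefficient at every parameter point. Antos et al (2000) give lower bounds at a fixed Hölder function that come arbitrarily close to the minimax rate along a subsequence of sample sizes. These results do not identify the sequences that are lower bounds at all large sample sizes. In addition, monotone functions may be discontinuous or singular, and in dimension two the metric entropy bound of Gao & Wellner (2007) carries a logarithmic factor. The function-specific results of Cator (2011) and Shang (2026) concern the least squares estimator, whereas we allow all estimators.

Section 2 constructs the estimator from an approximation theorem for monotone functions. Section 3 states the upper and lower bounds and derives the series test. The longer proofs are in the appendix.

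## 2 The Estimator

### 2.1 Construction and properties

Let $\psi$ take values in a known interval $[\theta_0,\theta_1]$, $\theta_0<\theta_1$, in the interior of the natural parameter space. After an affine change of $T$, we may suppose that $B'(\theta_0)=0$ and $B'(\theta_1)=1$. Then $0\le m\le1$. Write $T_i=T(X_i)$.

Let $\mathcal M_d$ be the class of measurable, coordinatewise nondecreasing functions from $[0,1]^d$ to $[0,1]$. Let $\|\cdot\|$ denote the Lebesgue $L^2$ norm. Put $(\kappa,p)=(2,1)$ if $d=1$, and $(\kappa,p)=(1/(d-1),2)$ if $d\ge2$. In both cases
$$\alpha=\kappa/(\kappa+1),\qquad q=p(\kappa+1).$$

**Proposition 1.** *There are finite sets $\mathcal N_b\subset\mathcal M_d$, $b=0,1,\dots$, with $\log|\mathcal N_b|\le C2^b$, such that $D_b(f)=\min_{g\in\mathcal N_b}\|f-g\|^2$ satisfies*
$$\sup_{f\in\mathcal M_d}\ \sum_{b\ge0}\big(2^{\kappa b}D_b(f)\big)^p\le C.\tag{2}$$
*The constant depends only on $d$.*

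The proof is in Section A.2. An entropy bound controls each term of (2) separately. The proposition says that no single function can make many terms large.

**The quantile transformation.** Let $F_k$ be the distribution function of the $k$-th coordinate $Z^k$ of $Z$. With independent uniform variables $\zeta_k$, set
$$U^k=F_k(Z^k-)+\zeta_k\{F_k(Z^k)-F_k(Z^k-)\},\qquad U=(U^1,\dots,U^d).$$
Each $U^k$ is uniform, and $Z^k=F_k^{-1}(U^k)$ almost surely. Thus $m(Z)=\phi(U)$ for some $\phi\in\mathcal M_d$. The values $U_i^k$ are unknown, but their order is known. It is the order of the $Z_i^k$, with ties broken by the auxiliary uniforms.

Let $n\ge2$ and $N=\lfloor n/2\rfloor$. Let $G_k$ be the empirical distribution function of $U_1^k,\dots,U_N^k$, and let $G=(G_1,\dots,G_d)$ act coordinatewise. For $i>N$, the vector $G(U_i)$ consists of normalized ranks and is observable.

Ranks misplace a jump by about $n^{-1/2}$, so we allow a small correction. Put $K=\lceil N^{1/5}\rceil$. Take multiples of $1/N$,
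$$0=x_0\le\dots\le x_{3K}=1,\qquad 0=y_0\le\dots\le y_{3K}=1,$$
and define $\omega(1)=1$ and
$$\omega(y)=\min\{x_j,\ x_{j-1}+y-y_{j-1}\}\quad\text{for } y_{j-1}\le y<y_j.$$
Let $\Omega$ be the set of these nondecreasing maps. Then $\log|\Omega|\le CK\log n$.

**Definition of the estimator.** Minimize
$$\sum_{i>N}\{T_i-g\circ\omega\circ G(U_i)\}^2+\lambda2^b\tag{3}$$
over $b\ge0$, $g\in\mathcal N_b$ and $\omega\in\Omega^d$. Here $\lambda$ is a sufficiently large constant, depending only on $d$, the family and $[\theta_0,\theta_1]$. To obtain $\hat m_n(z)$, evaluate the minimizing $g\circ\omega$ at the normalized ranks of $z$ among $Z_1,\dots,Z_N$, and average over the tie-breaking variables of $z$. Put $\hat m_1=0$.

### 2.2 Discussion of the procedure

The estimator is monotone. Like the spline of Pal & Banerjee (2008), it uses the covariates only through their ranks. Criterion (3) is a minimum complexity criterion in the sense of Barron & Cover (1991). It serves to establish what is statistically possible, and we do not have a fast algorithm for it.

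Proposition 1 bounds a functional of the type $\gamma_{\alpha,\beta}$ of Talagrand (2014, Chapter 4). He treats ellipsoids, and through them Lipschitz functions and curves, in his study of matching problems. For a single level set our estimate comes from the same idea. The additional work concerns unbounded slopes when $d=1$, and the combination of all level sets when $d=2$. The fact that an individual function can be approximated faster than its class is known in approximation theory as the "$o$-effect" (Petrushev & Popov (1987)).

## 3 Large Sample Properties

We make the following assumptions.

(a) The function $\psi$ is nondecreasing in each coordinate, with values in $[\theta_0,\theta_1]$.

(b) The vector $U$ has a density bounded by a constant $\Lambda\ge1$.

Assumption (b) always holds with $\Lambda=1$ when $d=1$. From now on, $c$ and $C$ denote positive constants depending only on $d$, $\Lambda$, the family and $[\theta_0,\theta_1]$.

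The main results follow from two propositions, proved in Sections A.3 and A.4.

**Proposition 2.** *Under (a) and (b), the estimator of Section 2 satisfies*
$$R_n\le C\inf_{b\ge0}\{D_b(\phi)+2^b/n\}+Cn^{-\alpha-1/12}.$$

Put $\nu=1/(4d)$. Call $\rho:[1,\infty)\to(0,\infty)$ *regular* if $\rho(x)/\rho(y)\le\max(x/y,y/x)^\nu$ for all $x,y$.

**Proposition 3.** *Let $Z$ be uniform on $[0,1]^d$. There is $\varepsilon_0>0$ with the following property. If $\rho$ is regular and $\int_1^\infty\rho(x)^q\,dx/x\le\varepsilon_0$, then there is a prior $\pi$ on $\mathcal M_d$ such that, for every $n$ and every estimator $\tilde m_n$,*
$$\int P_m\big\{\|\tilde m_n-m\|^2\le c\,n^{-\alpha}\rho(n)\big\}\,\pi(dm)\le C\exp\{-c\,n^{1-\alpha}\rho(n)\}.\tag{4}$$
*If $d=1$, the prior is carried by Lipschitz functions with slopes in $[1/4,3/4]$. If $d\ge2$, it is carried by functions with two values.*

**Theorem 1.** *Under (a) and (b), the estimator of Section 2 satisfies*
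$$\sum_{n\ge1}\frac1n\Big(n^\alpha\sup_{k\ge n}R_k\Big)^q\le C.$$
*In particular, $R_n=o(n^{-\alpha})$ in every such model.*

**Theorem 2.** *Let $Z$ be uniform on $[0,1]^d$, and let $r_n$ be positive and nonincreasing with $\Sigma(r)<\infty$. For every sequence of estimators $\tilde m_n$ there is one $m\in\mathcal M_d$ at which $R_n/r_n\to\infty$, and $\|\tilde m_n-m\|^2/r_n\to\infty$ almost surely.*

The series test is an immediate consequence.

**Corollary 1.** *Let $r_n$ be positive and nonincreasing. A sequence of estimators with $\liminf R_n/r_n=0$ in every model satisfying (a) and (b) exists if and only if $\Sigma(r)=\infty$.*

There is also a minimax version, in which the function must be chosen before the sample size.

**Corollary 2.** *For all large $M$,*
$$\inf_{(\tilde m_n)}\ \sup\ \frac1{\log M}\sum_{n=M}^{M^2}\frac{n^\alpha R_n}{n}\ \asymp\ (\log M)^{-1/q},$$
*where the supremum is over the models satisfying (a) and (b).*

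**Proof of Theorem 1:** The bound in Proposition 2 is nonincreasing in $n$, so it also bounds $\sup_{k\ge n}R_k$. Its second term contributes a constant to the series.

For the first term, write $D_b=D_b(\phi)\le1$, and let $b(n)$ be the least $b$ with $D_b\le2^b/n$. The infimum is at most $2^{b(n)+1}/n$. If $b(n)=b\ge1$, then $n>2^{b-1}/D_{b-1}$. Since $q(1-\alpha)=p$ and $q-p=\kappa p$, these $n$ contribute at most
$$C2^{bq}\sum_{n>2^{b-1}/D_{b-1}}n^{-1-p}\le C\big(2^{\kappa b}D_{b-1}\big)^p.$$
The $n$ with $b(n)=0$ contribute at most $C\sum n^{-1-p}$. Sum over $b$ and use (2).

Finally, the terms of the series with indices between $n/2$ and $n$ add up to at least $c(n^\alpha R_n)^q$. Hence $n^\alpha R_n\to0$. $\square$

**Proof of Theorem 2:** As $r_n$ is nonincreasing and $\Sigma(r)<\infty$, the sequence $2^{i\alpha}r_{2^i}$ lies in $\ell^q$. Choose positive $A_i\to\infty$ so that $\rho_i=A_i2^{i\alpha}r_{2^i}$ still lies in $\ell^q$. Put
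$$\rho(x)=\varepsilon\sup_{i\ge0}\rho_i\min(x/2^i,\,2^i/x)^\nu.$$
This function is regular, and $\int\rho^q\,dx/x\le C\varepsilon^q\sum\rho_i^q\le\varepsilon_0$ for small $\varepsilon$. Moreover, $n^{-\alpha}\rho(n)/r_n\to\infty$.

We have $\rho(n)\ge\rho(1)n^{-\nu}$ and $\nu<1-\alpha$, so the right side of (4) is summable in $n$. For $\pi$-almost every $m$, the probabilities in (4) are therefore summable. The Borel–Cantelli lemma gives the almost sure assertion. As these probabilities tend to zero, the assertion about $R_n$ follows as well. $\square$

**Proof of Corollary 2:** The upper bound follows from Theorem 1 and Hölder's inequality. For the lower bound, apply Proposition 3 to
$$\rho(x)=\varepsilon(\log M)^{-1/q}\min\{1,(M^2/x)^\nu\},$$
with $\varepsilon$ a small constant. For large $M$, the right side of (4), summed over $n\ge M$, is below $1/2$. Hence one function $m$ has $n^\alpha R_n\ge c(\log M)^{-1/q}$ for every $n$ in $[M,M^2]$. $\square$

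**Remark 1:** By Theorem 1 and Kronecker's lemma, for every $\varepsilon>0$ the sample sizes with $R_n>\varepsilon n^{-\alpha}(\log n)^{-1/q}$ have logarithmic density zero. The exceptions cannot be removed. Given positive $\varepsilon_n\to0$, choose $n_k$ along which $\varepsilon_{n_k}$ decreases and $\sum\varepsilon_{n_k}^q<\infty$. Apply Theorem 2 with $r_n=\varepsilon_{n_k}n_k^{-\alpha}$ for $n_{k-1}<n\le n_k$. This gives $R_n\ge\varepsilon_nn^{-\alpha}$ infinitely often, which is the type of bound in Antos et al (2000).

**Remark 2:** Let $d=1$ and let $F$ be continuous. Where $\phi$ has a finite positive derivative, the error of the isotonic maximum likelihood estimator, multiplied by $n^{1/3}$, has a nondegenerate limit (Brunk (1970), Wright (1981)). By Fatou's lemma, its risk is at least of order $n^{-2/3}$ unless $\phi'=0$ almost everywhere. Outside that singular case, its asymptotic efficiency relative to $\hat m_n$ is zero.

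**Remark 3:** The results concern integrated risk. They do not conflict with the local minimax bounds of Cator (2011) at a specified point.

## Conclusion

Under (a) and (b), monotonicity alone gives a rate faster than the minimax rate at every regression function, in every dimension. The series (1) determines the size of the gain. With one covariate, the gain comes from approximate linearity of the function at most locations and scales. With several covariates, it comes from approximate flatness of the level sets.

We leave open whether the bound can be attained by a computationally efficient estimator. We also do not treat confidence sets, or covariate vectors with an unbounded copula density.

## A. Appendix

### A.1 Preliminaries

We use two results from analysis. For an interval $J$, let $3J$ be the concentric interval of triple length. Dyadic subintervals are those obtained by repeated halving.

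**Result 1** (Hardy–Littlewood). *The uncentered maximal operator $\mathsf M$ is bounded on $L^2(\mathbb R)$.*

Consequently, if $G_i\subset I_i$ are intervals with $|I_i|\le C|G_i|$, and $a_i\ge0$, then
$$\Big\|\sum a_i1_{I_i}\Big\|\le C'\Big\|\sum a_i1_{G_i}\Big\|.\tag{5}$$
Indeed, $\int_{I_i}g\le C\int_{G_i}\mathsf Mg$ for $g\ge0$, and (5) follows by duality.

**Result 2** (Jones (1989); see also Dorronsoro (1985)). *Let $\Gamma:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\delta(J)$ be its distance from the affine functions in the supremum norm on $3J$. Then $\sum_J\delta(J)^2/|J|\le C$, where $J$ runs over the dyadic subintervals of $[-1,1]$ and $C$ is universal.*

The next lemma turns approximation by subspaces into approximation by nets.

**Lemma 1.** *For $b\ge0$, let $\mathcal V_b$ be a family of at most $C^{2^b}$ subspaces of a Hilbert space, each of dimension at most $C2^b$. Let $e_b(f)$ be the distance from $f$ to their union. There are sets $\mathcal W_b$ with $\log|\mathcal W_b|\le C'2^b$ such that, for $\|f\|\le1$ and $0<t\le1$,*
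$$\sum_b\big(2^{tb}\operatorname{dist}(f,\mathcal W_b)\big)^2\le C'+C'\sum_b\big(2^{tb}e_b(f)\big)^2.$$

*Proof:* Start with $\mathcal W_{-1}=\{0\}$. For each $g\in\mathcal W_{b-1}$, $V\in\mathcal V_b$ and $r\in\{1,1/2,\dots,4^{-b}\}$, take an $(r/8)$-net of the ball of radius $r$ about $g$ in $V+\mathbb Rg$. It needs at most $17^{\dim V+1}$ points. Let $\mathcal W_b$ be the union of these nets and $\mathcal W_{b-1}$. The cardinality bound follows by induction.

Write $d_b=\operatorname{dist}(f,\mathcal W_b)$. Take $g$ and $V$ nearest to $f$, and $r$ with $d_{b-1}\le r\le2d_{b-1}+4^{-b}$. The projection of $f$ on $V+\mathbb Rg$ lies in the corresponding ball, so
$$d_b\le e_b+d_{b-1}/4+4^{-b}.$$
Multiply by $2^{tb}$ and take $\ell^2$ norms over finite ranges of $b$, using $2^t/4\le1/2$. $\square$

**Level sets.** Let $d\ge2$, $s=d-1$ and $f\in\mathcal M_d$. Write $x=(v_1+t,\dots,v_s+t,t)$. This change of variables preserves volume, and the unit cube lies over $v\in[-1,1]^s$.

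For $a\in\mathbb R$, let $S_a$ consist of the points of $\mathbb R^d$ that dominate either $(1,\dots,1)$ or a point of the cube where $f>a$. Put $\Gamma_a(v)=\inf\{t:x\in S_a\}$. Then $\Gamma_a$ is nondecreasing in $a$, and $0\le\Gamma_a(v)\le1+|v|_\infty$. It is 1-Lipschitz for $|\cdot|_\infty$, because raising $t$ by $|v-v'|_\infty$ compensates for replacing $v$ by $v'$.

Within the cube, $\{f>a\}=\{t>\Gamma_a(v)\}$ up to a null set. Hence, almost everywhere on the cube,
$$f=\int_0^11\{t>\Gamma_a(v)\}\,da.\tag{6}$$

### A.2 Proof of Proposition 1

It suffices to construct nets in $L^2$. Projecting them on the closed convex set $\mathcal M_d$ does not increase their distance from any $f\in\mathcal M_d$.

#### One covariate

We use adaptive dyadic subdivision, as in Birman & Solomjak (1967), and a Calderón–Zygmund decomposition of the slope.

For a dyadic interval $I\subset[0,1]$, let $E(g,I)$ be the squared $L^2(I)$ distance from $g$ to the affine functions. We first show that, for Lipschitz $g$,
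$$\sum_IE(g,I)/|I|^2\le4\|g'\|^2.\tag{7}$$
Let $g_j$ be the linear interpolant of $g$ on the grid of mesh $2^{-j}$. The functions $\Delta_j=(g_{j+1}-g_j)'$ are the orthogonal martingale differences of $g'$, and $\|g_{j+1}-g_j\|\le2^{-j}\|\Delta_j\|$. Thus $2^j\|g-g_j\|\le\sum_{i\ge j}2^{j-i}\|\Delta_i\|$. Young's convolution inequality gives (7).

Now fix $f\in\mathcal M_1$, write $E(I)=E(f,I)$, and let $N(\tau)=\#\{I:E(I)>\tau\}$. The main step is
$$\int_0^\infty N(\tau)^3\,d\tau\le C.\tag{8}$$

For $k\ge0$, let $\mathcal Q_k$ consist of the maximal dyadic intervals on which the chord of $f$ has slope greater than $2^k$. Their total length is at most $2^{-k}$. By maximality, these slopes are at most $2^{k+1}$.

Let $f_k$ be $f$ with each of these pieces replaced by its chord. It is nondecreasing, and all its dyadic chords have slope at most $2^{k+1}$. It is therefore Lipschitz with that constant, and $\|f_k'\|^2\le2^{k+1}$. On $Q\in\mathcal Q_k$ we have $|f-f_k|\le2^{k+1}|Q|$.

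Let $\mathcal C_k$ consist of the dyadic intervals that lie in no member of $\mathcal Q_k$ but, if $k\ge1$, lie in a member of $\mathcal Q_{k-1}$. These classes partition the dyadic intervals. For $I\in\mathcal C_k$,
$$E(I)\le2E(f_k,I)+C4^k\sum_{Q\in\mathcal Q_k,\ Q\subset I}|Q|^3.$$
Since $\sum_{I\supset Q}|I|^{-2}\le2|Q|^{-2}$, inequality (7) yields
$$\sum_{I\in\mathcal C_k}E(I)/|I|^2\le C2^k.\tag{9}$$

At most $2^{2-k}/\ell$ members of $\mathcal C_k$ have length $\ell$ or more. Among any $N$ members, at least half are thus shorter than $2^{3-k}/N$. If $N_k(\tau)$ counts the members with $E(I)>\tau$, it follows that
$$N_k(\tau)^3\le C4^{-k}\sum_{I\in\mathcal C_k}|I|^{-2}\,1\{E(I)>\tau\}.$$
Integrating and using (9), we get $\int N_k^3\,d\tau\le C2^{-k}$. Minkowski's inequality for $N=\sum_kN_k$ proves (8).

Let $\tau_b$ be the $2^b$-th largest of the numbers $E(I)$. Since $N(\tau)\ge2^b$ for $\tau<\tau_b$, (8) implies $\sum_b8^b\tau_b\le C$. The intervals with $E(I)>\tau_b$ are fewer than $2^b$, and include all their own ancestors. Halving them produces a partition of $[0,1]$ into at most $2^b$ dyadic intervals, each with $E(I)\le\tau_b$.

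Let $\mathcal V_b$ consist of the spaces of piecewise affine functions on dyadic partitions with at most $2^b$ intervals. There are at most $4^{2^b}$ such spaces, of dimension at most $2^{b+1}$. We have shown that $e_b(f)^2\le2^b\tau_b$, so $\sum4^be_b(f)^2\le C$. Lemma 1 with $t=1$ gives (2). $\square$

#### Three or more covariates

Here $s\ge2$. Expand $\Gamma_a$ in the product cosine basis of $[-1,1]^s$, ordered by frequency. The Lipschitz bound gives $\sum_ii^{2/s}c_i^2\le C$ for the coefficients. Hence the distances $e_b$ from the span of the first $2^b$ basis functions satisfy $\sum(2^{b/s}e_b)^2\le C$. After rescaling, Lemma 1 supplies nets $\mathcal W_b$, the same for all $f$ and $a$, with
$$\sum_b\big(2^{b/s}\operatorname{dist}(\Gamma_a,\mathcal W_b)\big)^2\le C.\tag{10}$$

For $l\ge1$, let $E_l$ be the set where an odd number of the inequalities $f>i2^{-l}$, $1\le i\le2^l$, hold. Then $f=\sum_l2^{-l}1_{E_l}$.

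Fix $b$. For $l\le2b/3$, put $b_l=b-\lceil3l/2\rceil$. Form $\tilde E_l$ in the same way as $E_l$, replacing each boundary $\Gamma_{i2^{-l}}$ by its nearest point in $\mathcal W_{b_l}$. Set $g_b=\sum_{l\le2b/3}2^{-l}1_{\tilde E_l}$. The logarithm of the number of possible $g_b$ is at most $C\sum_l2^l2^{b-3l/2}\le C2^b$.

For any sets $A_l$, we have $(\sum2^{-l}1_{A_l})^2\le4\sum4^{-l}1_{A_l}$. The volume of $E_l\triangle\tilde E_l$ is at most the sum of the $L^1$ errors of the boundaries. Therefore
$$\|f-g_b\|^2\le C2^{-4b/3}+C\sum_{l\le2b/3}4^{-l}\sum_{i\le2^l}\operatorname{dist}(\Gamma_{i2^{-l}},\mathcal W_{b_l}).$$
Multiply by $2^{b/s}$ and take the $\ell^2$ norm in $b$. By (10), the result is at most $C+C\sum_l2^{-l+3l/(2s)}$. This is finite because $s\ge2$. $\square$

#### Two covariates

The last sum diverges when $s=1$. We therefore choose the spacing of the levels and the resolution along the boundaries together.

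**Step 1: A tree of rectangles.** Consider rectangles $R=A\times J$. Here $A$ is a dyadic interval of levels in $[0,1]$, and $J$ is a dyadic subinterval of $[-1,1]$. Let $A_-$ and $A_+$ be the two neighbors of $A$ of the same length, possibly outside $[0,1]$. Let $\delta_a(J)$ be the quantity of Result 2 for $\Gamma_a$, and put
$$\bar\Gamma_A=\frac1{|A|}\int_A\Gamma_a\,da,\qquad W_A=\bar\Gamma_{A_+}-\bar\Gamma_{A_-}\ge0,\qquad \delta(R)=\frac1{|A|}\int_{3A}\delta_a(J)\,da.$$
Both $\bar\Gamma_A$ and $W_A$ are within $\delta(R)$ of affine functions on $3J$. An affine function that is nonnegative on $3J$ varies by at most a factor of two on $J$. Applying this to $\delta(R)$ plus the approximant of $W_A$ gives
$$\max_JW_A\le2\min_JW_A+4\delta(R).\tag{11}$$

We grow a tree from $[0,1]\times[-1,1]$. Let $R^*$ denote the parent of $R$, with $w(R^*)=1$ for the root. With $\varepsilon=10^{-4}$, define
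$$\tau(R)=\delta(R)+\varepsilon w(R^*),\qquad w(R)=\max_JW_A+\tau(R).$$
Call $R$ *thick* if $\min_JW_A\ge\tau(R)$, and *thin* otherwise. Split a thick rectangle by halving $A$, and a thin one by halving $J$. Generation $k$ is a partition $\mathcal P_k$ into $2^k$ rectangles of area $2^{1-k}$. By (11),
$$w(R)\le7\min_JW_A\ \text{ if $R$ is thick},\qquad w(R)\le7\tau(R)\ \text{ if $R$ is thin}.\tag{12}$$

On passing to a child, $W_A$ does not increase, since $\Gamma_a$ is monotone in $a$. The number $\delta(R)$ at most doubles when $A$ is halved, and does not increase when $J$ is halved. Hence
$$\varepsilon w(R^*)\le w(R)\le3w(R^*).\tag{13}$$

**Step 2: The nets.** On $J$, all the curves $\Gamma_a$ with $a\in A$ lie between $\bar\Gamma_{A_-}$ and $\bar\Gamma_{A_+}$. They are therefore within $w(R)$ of one affine function. Round its two endpoint values to multiples of the power of two in $[w(R),2w(R))$. The resulting affine function $\ell_R$ is within $2w(R)$ of all these curves. Define
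$$g_k(v,t)=\sum_{R\in\mathcal P_k}|A|\,1\{v\in J,\ t>\ell_R(v)\}.$$

Record for each node its type, its power of two and its line. The root has boundedly many possible records. By (13), so does each child once its parent's record is known, because both lines are close to a common curve. As $f$ varies, there are therefore at most $C^{2^k}$ functions $g_k$.

**Step 3: The error.** Put $\Psi_k=\sum_{R\in\mathcal P_k}|A|^2|J|\,w(R)$. We claim that
$$\|f-g_k\|^2\le C\Psi_k.\tag{14}$$
Fix a nondyadic $v$, and consider the $R\in\mathcal P_k$ with $v\in J$. Their intervals $A$ partition $[0,1]$. Let $I_R$ be the interval of radius $2w(R)$ about $\bar\Gamma_A(v)$. By (6),
$$|f-g_k|(v,\cdot)\le\sum_R|A|\,1_{I_R}.$$
If there is only one term, the required bound on its square integral is immediate.

Otherwise, each $R$ has a last thick proper ancestor $R'=A'\times J'$, and $A$ is a half of $A'$. Along the path below $R'$, the sum $\max W+\delta$ stays at most $2w(R')$. Induction along this path gives $w(R)\le4w(R')$. By (12), $w(R)\le28W_{A'}(v)$. Hence the interval
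$$G_R=I_R\cap\big(\bar\Gamma_{A'_-}(v),\ \bar\Gamma_{A'_+}(v)\big)$$
has length at least $w(R)/28$.

For intervals $A'$ of a fixed length, the open intervals in this display cover each point at most twice. Thus each point lies in at most four sets $G_R$ with a given $|A|$. Summing a geometric series, we get
$$\Big(\sum_R|A|1_{G_R}\Big)^2\le64\sum_R|A|^21_{G_R}.$$
By (5), $\int|f-g_k|^2\,dt\le C\sum_{R:\,v\in J}|A|^2w(R)$. Integration in $v$ proves (14).

**Step 4: Thin rectangles.** Let $\Theta_k$ be the contribution of the thin rectangles to $\Psi_k$. Let $\Theta_k^0$ be the same sum with $\delta(R)$ in place of $w(R)$. The weights $|A|^2|J|$ of two children add up to at most that of their parent. With $\Psi_{-1}=2$, (12) gives
$$\Theta_k\le7\Theta_k^0+7\varepsilon\Psi_{k-1}.\tag{15}$$
Since $|A||J|=2^{1-k}$, the Cauchy–Schwarz inequality gives
$$(2^k\Theta_k^0)^2\le8\sum_{R\in\mathcal P_k\text{ thin}}|A|\,\delta(R)^2/|J|.$$

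Fix $J$. The thin nodes $A\times J$ of the whole tree have nonoverlapping intervals $A$, because all descendants of a thin node have a shorter $J$. Also $\delta(R)\le3\,\mathsf M[\delta_\cdot(J)1_{[-1,2]}](a)$ for $a\in A$. Results 1 and 2 now yield
$$\sum_k(2^k\Theta_k^0)^2\le C\int_{-1}^2\sum_J\frac{\delta_a(J)^2}{|J|}\,da\le C.\tag{16}$$

**Step 5: Thick rectangles.** Let $A$ run over the dyadic subintervals of $A'$ of one fixed length. Telescoping and monotonicity in $a$ give
$$\sum_{A\subset A'}W_A\le2W_{A'}.\tag{17}$$
Consider the thick $R\in\mathcal P_k$ whose last thin ancestor is a given $R'=A'\times J'\in\mathcal P_j$. They have $|A|=2^{j+1-k}|A'|$. By (12), they also have $|J|w(R)\le7\int_JW_A$. By (17), their contribution to $\Psi_k$ is at most $56\cdot4^{j-k}|A'|^2|J'|\,w(R')$.

In the same way, the thick rectangles with no thin ancestor contribute at most $C4^{-k}$. Therefore
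$$\Psi_k\le C4^{-k}+56\sum_{j\le k}4^{j-k}\Theta_j.$$
Let $Y$ be the $\ell^2$ norm of $(2^k\Psi_k)_{0\le k\le k_0}$. Young's inequality, (15) and (16) give $Y\le C+1568\,\varepsilon Y$. Thus $Y\le C$ for every $k_0$. Together with (14), this is (2) for $d=2$. $\square$

### A.3 Proof of Proposition 2

We first bound the cost of using ranks.

**Lemma 2.** *For every $g\in\mathcal M_d$,*
$$E\min_{\omega\in\Omega^d}\|g-g\circ\omega\circ G\|^2\le Cn^{-\alpha-1/12}.$$

*Proof:* Take the nodes $\lfloor jN/K\rfloor/N$, $0\le j\le K$, whose spacing is at most $2/K$. If $d=1$, add for each $0\le i<K$ the last multiple of $1/N$ at which $g\le i/K$ and the next multiple, when these exist. Each resulting cell then either has length $1/N$ or carries an increase of $g$ of at most $1/K$. There are at most $3K$ cells. Use these nodes as the $x_j$, with repetitions if necessary. In coordinate $k$, take $y_j=G_k(x_j)$.

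Let $\delta$ be the supremum of $|G_k(x)-G_k(y)-(x-y)|$ over $k$ and $|x-y|\le2/K$. Bernstein's inequality and a union bound over the multiples of $1/N$ give $E\delta\le C\{\log n/(nK)\}^{1/2}$.

Suppose $u\in[x_{j-1},x_j)$ and $G_k(u)<G_k(x_j)$. Then $\omega_k(G_k(u))$ lies in $[x_{j-1},x_j]$ and within $\delta$ of $u$. The remaining $u$ have no sample point in $(u,x_j]$. Their expected total measure is at most $3K/N$.

Extend $g$ by truncating its arguments to $[0,1]$. If no coordinate of $u$ is exceptional, the squared error at $u$ is at most $g(u+\delta\mathbf1)-g(u-\delta\mathbf1)$. The integral of this difference is at most $2d\delta$. This gives the bound $Cn^{-3/5}(\log n)^{1/2}$, which suffices for $d\ge2$.

If $d=1$, the error is also at most $1/K$ outside the cells of length $1/N$. The bound then improves to $C(E\delta/K+K/N)\le Cn^{-4/5}(\log n)^{1/2}$. $\square$

The rest is the standard exponential moment argument for minimum complexity estimators (Barron & Cover (1991), Zhang (2006)). Condition on the first $N$ observations, and put $n'=n-N$. Let $\|\cdot\|_U$ be the $L^2$ norm under the law of $U$.

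For a candidate $h=g\circ\omega\circ G$, write $\Delta=h(U)-\phi(U)$ and $e=T(X)-\phi(U)$. Then
$$Y_h:=\{T(X)-h(U)\}^2-e^2=\Delta^2-2\Delta e.$$
By (a), $E(e^{te}\mid U)\le e^{Ct^2}$ for small $|t|$. Since $|\Delta|\le1$, a small constant $\eta>0$ satisfies
$$E(e^{-\eta Y_h}\mid U)\le e^{-\eta\Delta^2/2}\le1-\eta\Delta^2/4.$$
Thus $Ee^{-\eta Y_h}\le\exp(-\eta\|h-\phi\|_U^2/4)$.

Give a candidate with index $b$ the weight $L(h)=\eta\lambda2^b+d\log|\Omega|$. For large $\lambda$, Proposition 1 gives $\sum_he^{-L(h)}\le1$. Consequently
$$E\sum_h\exp\Big\{\frac{n'\eta}4\|h-\phi\|_U^2-\eta\sum_{i>N}Y_{h,i}-L(h)\Big\}\le1.$$
Keep only the minimizer $\hat h$ of (3), and apply Jensen's inequality. For every candidate $h$,
$$\frac{n'\eta}4E\|\hat h-\phi\|_U^2\le E\Big\{\eta\sum_{i>N}Y_{\hat h,i}+L(\hat h)\Big\}\le\eta n'\|h-\phi\|_U^2+L(h).$$

Choose $g\in\mathcal N_b$ nearest to $\phi$, and $\omega$ as in Lemma 2. Use $\|\cdot\|_U^2\le\Lambda\|\cdot\|^2$ and $\log|\Omega|/n\le Cn^{-4/5}\log n$, and average over the first $N$ observations. This proves the stated bound for $\hat h$. By Jensen's inequality, averaging over the tie-breaking variables does not increase the risk. $\square$

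### A.4 Proof of Proposition 3

As in Antos et al (2000), we place independent perturbations at all scales. Their slopes will only be square summable, so a stopping rule is needed to preserve monotonicity.

**Step 1: Scales.** In this proof, $s=\max(1,d-1)$. Put
$$r(x)=x^{-\alpha}\rho(x),\qquad K(x)=xr(x).$$
Regularity gives $\sup\rho\le C\varepsilon_0^{1/q}$, which we may take to be at most 1. It also gives, for $y\ge x$,
$$(y/x)^{1-\alpha-\nu}\le K(y)/K(x)\le y/x,\qquad r(y)/r(x)\le(y/x)^{-(\alpha-\nu)}.\tag{18}$$

Let $L$ be a large integer and $h_j=L^{-j}$, $j\ge1$. Define $x_j$ by $K(x_j)=h_j^{-s}$. By (18), $L\le x_{j+1}/x_j\le C$, where $C$ depends on $L$. Put $a_j=r(x_j)^{1/2}$ if $d=1$, and $a_j=r(x_j)$ if $d\ge2$. Fix $L$, depending only on $d$, so that $a_{j+1}\le a_j/3$. Then $\sum_{i>j}a_i\le a_j/2$.

Let $\beta_j=a_j/h_j$. In both cases, direct substitution gives $\beta_j^2=\rho(x_j)^q$. The intervals $[x_j,2x_j)$ are disjoint, so
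$$\sum_j\beta_j^2\le C\varepsilon_0.\tag{19}$$

**Step 2: A random Lipschitz function.** Let $0\le\chi\le1$ be smooth, supported in $(0,1)^s$, and equal to 1 on $[1/4,3/4]^s$. For a grid cube $Q\subset[0,1]^s$ of side $h_j$, let $\chi_Q$ be its rescaled copy, and let $\xi_Q$ be an independent fair sign. Put $\gamma=1/(4s)$ and $H_0=0$. Call a cube of level $j$ *active* if $\sup_Q|\nabla H_{j-1}|\le\gamma$, and set
$$H_j=H_{j-1}+a_j\sum_{Q\text{ active at level }j}\xi_Q\chi_Q.$$
For small $\varepsilon_0$, induction gives $|\nabla H_j|\le2\gamma$. The limit $H$ is thus $2\gamma$-Lipschitz, and $|H|\le1/4$.

We show that at least half of the cubes of each level are active, whatever the signs. The field $V_j=\nabla(H_j-H_{j-1})$ is bounded by $C\beta_j$ and has Lipschitz constant at most $C\beta_j/h_j$. Its mean on each cube of level $j$ is zero. Hence
$$|\langle V_i,V_j\rangle|\le C\beta_i\beta_jh_j/h_i\quad\text{for }i\le j,$$
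and (19) gives $\|\nabla H_{j-1}\|^2\le C\varepsilon_0$. The oscillation of $\nabla H_{j-1}$ on a cube of level $j$ is at most $C\varepsilon_0^{1/2}\le\gamma/2$. So $|\nabla H_{j-1}|\ge\gamma/2$ throughout every inactive cube. Chebyshev's inequality proves the claim for small $\varepsilon_0$.

Let $\pi$ be the law of
$$m(z)=\begin{cases}\tfrac14+\tfrac12z+\tfrac12H(z),&d=1,\\[3pt] 1\big\{z_d\ge\tfrac34-\tfrac1{2s}(z_1+\dots+z_s)+H(z_1,\dots,z_s)\big\},&d\ge2.\end{cases}$$
The bounds on $H$ show that $m\in\mathcal M_d$ and that it has the form stated in the proposition. For $d\ge2$, the boundary stays within $0\le z_d\le1$.

**Step 3: Testing the signs.** If $K(n)<1$, then (4) holds for large $C$. Otherwise, let $j$ be the least index with $x_j\ge C_1n$, where $C_1$ is a large constant. By (18), $x_j\le Cn$. Therefore $r(x_j)\ge c\,r(n)$ and $h_j^{-s}\ge K(n)$.

Condition on the signs of the levels below $j$. The *column* over a cube $Q$ of level $j$ is $Q$ itself if $d=1$, and $Q\times[0,1]$ otherwise. The restrictions of $m$ to different columns are independent.

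On an active cube, $H$ is within $a_j/2$ of $H_{j-1}+a_j\xi_Q\chi_Q$. Note that $r(x_j)h_j^s=1/x_j$. Any two possible functions $m$ thus have squared distance at most $C/x_j$ on the column. If their signs $\xi_Q$ differ, this squared distance is at least $c/x_j$.

Replace the sample size by a Poisson variable with mean $2n$, and apply the estimator to the first $n$ observations. These are available except with probability $e^{-cn}\le e^{-cK(n)}$. The data in different columns are now independent. On $[\theta_0,\theta_1]$, the Kullback–Leibler divergence of the family is at most a constant times the squared difference of the means. The divergence between any two possible laws of the data in an active column is therefore at most $Cn/x_j$. Here $C$ does not depend on $C_1$, so this is at most $1/2$ for large $C_1$.

By Pinsker's inequality, the two mixture laws given $\xi_Q=\pm1$ have total variation distance at most $1/2$. They can thus be written with a common component of weight $1/2$. Call a column *blank* if its data come from that component. Active columns are blank independently, with probability $1/2$. Given all the data and the set of blank columns, the signs of the blank columns remain independent and fair.

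Guess each $\xi_Q$ by choosing the sign whose set of possible functions is nearer to $\tilde m_n$ on the column. A wrong guess contributes at least $c/x_j$ to the loss. The number of wrong guesses stochastically dominates a binomial variable with at least $h_j^{-s}/2$ trials and success probability $1/4$. Except with probability $\exp(-ch_j^{-s})\le\exp(-cK(n))$, the loss therefore exceeds
$$c\,h_j^{-s}/x_j=c\,r(x_j)\ge c'\,n^{-\alpha}\rho(n).$$
This proves (4). $\square$

## References

Antos, A., Györfi, L., Kohler, M., 2000. Lower bounds on the rate of convergence of nonparametric regression estimates. J. Statist. Plann. Inference **83**, 91–100.

Banerjee, M., Durot, C., Sen, B., 2019. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. **47**, 720–757.

Barron, A. R., Cover, T. M., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory **37**, 1034–1054.

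Birman, M. Š., Solomjak, M. Z., 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. **73**, 331–355.

Brown, L. D., Low, M. G., Zhao, L. H., 1997. Superefficiency in nonparametric function estimation. Ann. Statist. **25**, 2607–2625.

Brunk, H. D., 1970. Estimation of isotonic regression. In: Puri, M. L. (Ed.), Nonparametric Techniques in Statistical Inference. Cambridge University Press.

Cator, E., 2011. Adaptivity and optimality of the monotone least-squares estimator. Bernoulli **17**, 714–735.

Chatterjee, S., Guntuboyina, A., Sen, B., 2015. On risk bounds in isotonic and other shape restricted regression problems. Ann. Statist. **43**, 1774–1800.

Deng, H., Zhang, C.-H., 2020. Isotonic regression in multi-dimensional spaces and graphs. Ann. Statist. **48**, 3672–3698.

Dorronsoro, J. R., 1985. A characterization of potential spaces. Proc. Amer. Math. Soc. **95**, 21–31.

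Durot, C., Lopuhaä, H. P., 2014. A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. Electron. J. Stat. **8**, 2479–2513.

Gao, F., Wellner, J. A., 2007. Entropy estimate for high-dimensional monotonic functions. J. Multivariate Anal. **98**, 1751–1764.

Grenander, U., 1956. On the theory of mortality measurement, Part II. Skand. Aktuarietidskr. **39**, 125–153.

Han, Q., Wang, T., Chatterjee, S., Samworth, R. J., 2019. Isotonic regression in general dimensions. Ann. Statist. **47**, 2440–2471.

Jones, P. W., 1989. Square functions, Cauchy integrals, analytic capacity, and harmonic measure. Lecture Notes in Math. **1384**, 24–68.

Kosorok, M. R., 2008. Bootstrapping the Grenander estimator. IMS Collections **1**, 282–292.

Mammen, E., 1991. Estimating a smooth monotone regression function. Ann. Statist. **19**, 724–740.

Pal, J. K., Banerjee, M., 2008. Estimation of smooth regression functions in monotone response models. J. Statist. Plann. Inference **138**, 3125–3143.

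Petrushev, P. P., Popov, V. A., 1987. Rational Approximation of Real Functions. Cambridge University Press.

Prakasa Rao, B. L. S., 1969. Estimation of a unimodal density. Sankhyā A **31**, 23–36.

Shang, Z., 2026. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

Talagrand, M., 2014. Upper and Lower Bounds for Stochastic Processes. Springer.

Wright, F. T., 1981. The asymptotic behavior of monotone regression estimates. Ann. Statist. **9**, 443–448.

Zhang, C.-H., 2002. Risk bounds in isotonic regression. Ann. Statist. **30**, 528–555.

Zhang, T., 2006. Information-theoretic upper and lower bounds for statistical estimation. IEEE Trans. Inform. Theory **52**, 1307–1321.
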